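\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\tau_{\mathrm{bil}}}
\newcommand{\tc}{\tau_{\mathrm{cyc}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cost}{cost}

\title{Cycles Determine the Learning Rate Threshold of\\ Historical Methods in Convex-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Historical Gradient Descent/Ascent (HGDA) updates the players' strategies by a fixed linear combination of past strategies and gradients. In bilinear games, its convergence reduces to the stability of a polynomial. We characterize its region of convergence over all smooth convex-concave games, for any memory length and under one generic condition on the coefficients. The region ends at the first learning rate at which the bilinear test fails or a periodic orbit appears in some strongly convex-concave game. Above this threshold the method fails in a bilinear game or has an attracting limit cycle. Below it, every method with positive optimism converges in every game that has an equilibrium. It does so at the last-iterate rate $O(1/\sqrt T)$, which is optimal for such methods, and in $O((L/\mu)\log(1/\epsilon))$ steps in strongly convex-concave games. Positive optimism is a single inequality on the coefficients, and is necessary for the $O(1/\sqrt T)$ rate.

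The same results hold for monotone games. The proofs use no interpolation theorem for the class of games; they rest on a rigidity property of monotone operators and on a closing lemma. As a corollary, Optimistic Gradient Descent/Ascent has the $O(1/\sqrt T)$ rate in all smooth convex-concave games throughout its bilinear range $0<\eta<1/(\sqrt3L)$.
\end{abstract}

\section{Introduction}

A Nash equilibrium of a zero-sum game with a smooth convex-concave objective $f(x,y)$ is a zero of the field
\[
F(x,y)=\bigl(\nabla_xf(x,y),\,-\nabla_yf(x,y)\bigr).
\]
Following this field with a constant step does not find one, since Gradient Descent/Ascent spirals outwards already for $f=xy$. Remembering one more gradient repairs the method. The result is Optimistic Gradient Descent/Ascent (OGDA) \cite{popov,disz}, whose last iterate has gradient norm $O(1/\sqrt T)$ \cite{gpd,gtg,coz}.

Anagnostides and Penna \cite{ap} asked which other learning rules share the last-iterate guarantee of OGDA. They considered \emph{historical methods}, which combine any fixed number of past strategies and gradients. For bilinear games they reduced convergence to the stability of a polynomial, and they found the exact threshold $1/(\sqrt3L)$ for the learning rate of OGDA.

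A nonlinear game leaves many more ways to fail. The iterates could escape to infinity, move chaotically, or converge far more slowly than in any bilinear game. Our subject is whether these possibilities need to be examined at all. We show that they do not: apart from the bilinear test, it suffices to exclude periodic orbits. These are finite objects, on which the dynamics are diagonalized by the discrete Fourier transform.

\paragraph{Related Work}
Golowich et al.\ \cite{gpd} proved the $O(1/\sqrt T)$ rate of OGDA under second-order smoothness, together with a matching lower bound for stationary linear methods. The extra smoothness was removed in \cite{gtg,coz}, for learning rates up to $1/(2L)$, by potential functions tailored to OGDA. Anagnostides and Panageas \cite{apn} gave sufficient frequency-domain conditions for historical methods under strong monotonicity and cocoercivity. Shehu \cite{shehu} applies the circle criterion to the unconstrained reflected gradient method, which is OGDA in other variables. For OGDA itself, our contribution is the rate on the full range of learning rates.

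In convex minimization, cycles are the standard counterexamples \cite{lrp,gtd}. Goujaud et al.\ \cite{gdt} asked whether a method that converges on one member of a connected class of functions, and diverges on another, must cycle on some member. For smooth strongly convex functions of unrestricted dimension, exact descriptions by multipliers or spectral measures are available \cite{ks,pt,ps}, although the multiplier test is not exact in every fixed dimension \cite{kh}. Those descriptions use an interpolation theorem, which turns data satisfying pairwise inequalities into a function of the class. The corresponding statement for monotone Lipschitz operators is false \cite{rtbg}, so that route is closed for games.

We borrow several tools. Superposing time shifts of a trajectory goes back to \cite{mt}, and is used to symmetrize cycles in \cite{gtd}. The homotopy argument is that of \cite{mr}. Lemma~\ref{lem:krauss} is a smooth finite version of Krauss's representation of monotone operators \cite{krauss}. The reading of OGDA as an inexact proximal point method is from \cite{mop}.

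\paragraph{Our Contributions}
We attach two numbers to a historical method: the scaled learning rate $\tb$ at which the bilinear test first fails, and the infimum $\tc$ of those at which it cycles in a strongly convex-concave game. In Section~\ref{sec:ogda} we compute their minimum for all regular two-step methods with positive optimism and nonnegative momentum.

Section~\ref{sec:hist} contains the main results. The threshold for convergence in all strongly convex-concave games is exactly $\tc$ (Theorem~\ref{thm:strong}). Off the threshold itself, this answers the question of \cite{gdt} for regular historical methods in games. The threshold in all convex-concave games is $\min\{\tb,\tc\}$, and the rates of OGDA hold automatically below it (Theorem~\ref{thm:main}). Neither result requires the learning rate to be small or a potential function to be found.

\section{Preliminaries}

\paragraph{Games}
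A \emph{game} is a differentiable convex-concave $f$ on a product $\mathcal H=\mathcal X\times\mathcal Y$ of Euclidean spaces. We identify it with its field $F$, which is monotone: $\ip{F(w)-F(w')}{w-w'}\ge0$. The game is \emph{$L$-smooth} if $F$ is $L$-Lipschitz. It is \emph{$\mu$-strong}, or strongly convex-concave, if this inner product is at least $\mu\|w-w'\|^2$ with $\mu>0$. In a \emph{Hilbert game}, $\mathcal X$ and $\mathcal Y$ may be any real Hilbert spaces. Hilbert games are closed under the following operations.
\begin{itemize}
\item Translating the argument, adding a constant vector, and rescaling $F$ to $sF(\cdot/s)$. These preserve $L$ and $\mu$, and so do $\ell^2$ direct sums of copies of $F$ (with $F(0)=0$ if the sum is infinite).
\item Nonnegative combinations. The identity map is the field of $\frac12(\|x\|^2-\|y\|^2)$.
\item Passing to $T^*F(T\,\cdot)$, where the bounded linear map $T$ acts on the two players separately. This includes restriction to subspaces of $\mathcal X$ and $\mathcal Y$.
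\item Ultralimits. Fix a free ultrafilter, and write $\lim_i$ for limits along it. Bounded sequences $v^i\in\mathcal H_i$ define vectors $[v^i]$ of a Hilbert space, with inner product $\lim_i\ip{v^i}{w^i}$. If the $F_i$ are $L$-smooth and $F_i(0)$ is bounded, then $[v^i]\mapsto[F_i(v^i)]$ is an $L$-smooth Hilbert game. Its objective is $\lim_i(f_i(v^i)-f_i(0))$, because the bound $\frac L2\|v-v'\|^2$ on the first-order Taylor remainder passes to the limit. A common $\mu$ is preserved too.
\end{itemize}
Everything below remains true if ``game'' is read throughout as ``monotone operator'', which covers monotone games with many players. One simply ignores the objective and the splitting of $\mathcal H$.

\paragraph{Historical Gradient Descent/Ascent}
Write $w_t=(x_t,y_t)$, $g_t=F(w_t)$ and $d_t=w_{t+1}-w_t$. The HGDA dynamics of \cite{ap} are
\[
w_{t+k}=\sum_{i=1}^kp_iw_{t+k-i}-\eta\sum_{i=1}^kq_ig_{t+k-i},
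\]
with $\eta>0$ and an arbitrary initial state $w_0,\dots,w_{k-1}$. Let $S(z)=z^k-\sum_ip_iz^{k-i}$ and $G(z)=\sum_iq_iz^{k-i}$, and let $z$ act on sequences as the forward shift. Outside the statements of theorems we replace $f$ by $\eta f$, so that $L$ stands for $\eta L$ and the dynamics read
\begin{equation}\label{eq:hgda}
S(z)w+G(z)g=0.
\end{equation}

A polynomial is \emph{stable} if its roots lie in the open unit disk. We call a method \emph{regular} if
\[
S(z)=(z-1)R(z)\text{ with $R$ stable},\qquad G(1)/R(1)>0,\qquad G(z)\ne0\text{ for }|z|=1.
\]
Given the conditions $S(1)=0$ and $G(1)\neq0$ of \cite{ap}, the first two requirements are necessary for convergence. The first is forced by the game $F=0$. The second is forced by $F(w)=\mu w$ with small $\mu$, and it makes $S+\mu G$ stable for all small $\mu>0$. The third is our genericity assumption. All methods below are regular.

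A \emph{cycle} is a nonconstant periodic trajectory. We define
\begin{align*}
\tb&=\inf\{\sigma>0: S+\mathrm i\sigma G\text{ is not stable}\},\\
\tc&=\inf\{L: \eqref{eq:hgda}\text{ has a cycle in some $L$-smooth strong game}\},
\end{align*}
and $\tau^*=\min\{\tb,\tc\}$.

\subsection{The Frequency Domain}

Let $K=G/R$, $a=K(1)>0$ and $b=K'(1)$. The \emph{optimism} of the method is $\omega=b-a/2$. On the unit circle we set
\[
\lambda(z)=-\frac{S(z)}{G(z)}=-\frac{z-1}{K(z)},\qquad h(z)=\re\frac{G(z)}{S(z)}=-\frac a2+\re\frac{K(z)-a}{z-1}.
\]
Both are rational functions without poles on the circle, $h(1)=\omega$, and
\begin{equation}\label{eq:re}
\re\lambda=-h|\lambda|^2.
\end{equation}
If $\omega>0$, continuity gives a constant $C_h$ with
\begin{equation}\label{eq:h}
h(z)\ge\omega/2-C_h|z-1|^2.
\end{equation}

A rational function with real coefficients and no poles on the circle has exponentially decaying Fourier coefficients. It therefore acts by convolution on two-sided sequences of polynomial growth, and products act as compositions. A sequence $(v_t)_{t\in\mathbb Z}$ is \emph{stationary} if $\ip{v_s}{v_t}$ depends only on $t-s$. Then $v_t=U^tv_0$ for an orthogonal operator $U$ on the closed span of the sequence, and $\phi(z)$ acts on it as $\phi(U)$.

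On $\mathbb R^2=\mathbb C$, multiplication by $\alpha+\mathrm i\sigma$, $\alpha\ge0$, is the field of $\frac\alpha2(x^2-y^2)-\sigma xy$. Its characteristic polynomial is $S+(\alpha+\mathrm i\sigma)G$. For $\alpha=0$ and small $\sigma$, expanding $z-1=-\mathrm i\sigma K(z)$ shows that the root near $1$ satisfies
\begin{equation}\label{eq:root}
|z|^2=1-2a\omega\sigma^2+O(\sigma^4).
\end{equation}
The trajectory $w_t=z^t$ has $\|g_T\|=\sigma|z|^T$. Taking $\sigma=T^{-1/2}$ shows that no method improves on the worst-case rate $T^{-1/2}$. If $\omega\le0$, taking $\sigma=T^{-1/4}$ gives the lower bound $\Omega(T^{-1/4})$ at every learning rate. If $\omega>0$, then $\tb>0$, and continuity of the roots gives
\begin{equation}\label{eq:bil}
\tb=\min\{|\lambda(z)|:h(z)=0\}.
\end{equation}

\paragraph{Notation}
We write $\Delta_jv_t=v_{t+j}-v_t$ and $\Delta=\Delta_1$, and $\|\cdot\|_2$ is the $\ell^2$ norm of a sequence. Boldface denotes vectors and fields in a direct sum. The constants $C,c>0$ may change from line to line.

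\section{Analysis of OGDA}\label{sec:ogda}

We begin by showing how little is needed to exclude cycles. Suppose that \eqref{eq:hgda} has a cycle of period $P$ in an $L$-smooth game. The discrete Fourier transforms satisfy $S\hat w+G\hat g=0$ at the $P$-th roots of unity. Hence $\hat g(1)=0$, and $\hat g$ is not identically zero. Let $\nu$ be the probability measure proportional to $\|\hat g\|^2$. By Parseval's identity, monotonicity at lag $j$ gives $\int h\,|z^j-1|^2d\nu\le0$. Averaging over $j$, and using the Lipschitz condition at lag one, we obtain
\begin{equation}\label{eq:two}
\int h\,d\nu\le0,\qquad\int\bigl(|z-1|^2-L^2|K|^2\bigr)d\nu\le0.
\end{equation}
With \eqref{eq:h}, this shows that $\tc>0$ whenever $\omega>0$. For short memory it gives the exact answer.

\begin{proposition}\label{prop:two}
Let $S(z)=(z-1)(z-m)$ with $0\le m<1$, and let $\omega>0$. Then
\[
\tau^*=\min\{|\lambda(z)|:|z|=1,\ h(z)\le0\}.
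\]
\end{proposition}

\begin{proof}
Call the right-hand side $\tau$. By \eqref{eq:bil}, $\tb\ge\tau$. Given a cycle, let $\nu'$ be the probability measure proportional to $|R|^{-2}\nu$. By \eqref{eq:two}, the functions $h|R|^2$ and $|S|^2-L^2|G|^2$ have nonpositive means under $\nu'$. As functions of $\re z$, the first is affine, because it equals $\re(G\bar S)/|z-1|^2$. The second is a polynomial of degree at most two with quadratic coefficient $4m\ge0$. By Jensen's inequality, both are nonpositive at a point of the circle with real part $\int\re z\,d\nu'$. Thus $L\ge\tau$, and so $\tc\ge\tau$.

Conversely, let $z$ attain $\tau$. If $h(z)=0$, then $\tb\le\tau$. Otherwise $h(\zeta)<0$ at all nearby roots of unity $\zeta$. Then $w_t=\zeta^t$ is a cycle in the strong game with field $\lambda(\zeta)w$, and $\tc\le\tau$.
\end{proof}

Consider the generalized OGDA of \cite{mop}, with $S=z(z-1)$ and $G=(1+\beta)z-\beta$. Here
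\[
\omega=\beta-\tfrac12,\qquad h=\beta\re z-\tfrac12,\qquad|\lambda|^2=\frac{|z-1|^2}{1+\beta(1+\beta)|z-1|^2}.
\]
For $\beta>1/2$, the minimum in Proposition~\ref{prop:two} is attained at $\re z=1/(2\beta)$, so $\tau^*=\tb$. Theorem~\ref{thm:main} below now gives the following.

\begin{theorem}
Let $\beta>1/2$. The method $w_{t+1}=w_t-\eta((1+\beta)g_t-\beta g_{t-1})$ converges from every initial state, in every $L$-smooth game with an equilibrium, if and only if
\[
\eta L<\frac1\beta\sqrt{\frac{2\beta-1}{2\beta+1}}.
\]
In that case $\|F(w_T)\|=O(1/\sqrt T)$. For OGDA, where $\beta=1$, the condition is $\eta L<1/\sqrt3$.
\end{theorem}

In general the two thresholds differ. Adding negative momentum to OGDA, with $S=(z-1)(z+\frac12)$ and $G=2z-1$, gives $\tb=\sqrt{5/12}$. But $w_t=(-1)^t$ is a cycle for $F(w)=w/3$, so $\tc\le1/3$.

\section{Historical Methods}\label{sec:hist}

We now treat an arbitrary regular method. We will show that a failure of convergence, or of the rates, produces a limiting trajectory of a special kind. We then turn that trajectory into a cycle.

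\paragraph{Waves}
A \emph{wave} is a solution $(w_t)_{t\in\mathbb Z}$ of \eqref{eq:hgda} in an $L$-smooth Hilbert game such that the steps $d_t$ are stationary and nonzero, and $\|w_t\|=o(|t|)$. A wave may be unbounded, like a random walk, and its game need not have an equilibrium. Still, a wave forces cycles in finite-dimensional strong games, with an arbitrarily small loss in $L$.

\begin{proposition}[Closing lemma]\label{prop:close}
Suppose that an $L$-smooth Hilbert game has a wave. If the game is strong, or if $L<\tb$, then $\tc\le L$.
\end{proposition}

The proof is in Appendix~\ref{app}. The difficulty is that a game with no margin of monotonicity cannot be perturbed freely. We create a margin by amplifying the frequencies where $h<0$ and damping those where $h>0$, at a small cost in smoothness. This margin pays for the errors made in bending the wave into a loop.

\paragraph{Strong Games}
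In strong games, a failure of convergence leads to a bounded wave.

\begin{proposition}\label{prop:strong}
Let $0<\mu\le L<\tc$. In every $L$-smooth $\mu$-strong Hilbert game, every trajectory satisfies $\sum_{t\ge0}\|w_t-w^*\|^2\le C\sum_{t<k}\|w_t-w^*\|^2$. Here $w^*$ is the equilibrium, and $C$ depends only on $S,G,\mu,L$.
\end{proposition}

\begin{proof}
Take $w^*=0$, and decrease $\mu$ so that $S+\mu G$ is stable. We claim that there is a constant $\Gamma$ such that
\begin{equation}\label{eq:gain}
\|w\|_2\le\Gamma\,\|S(z)w+G(z)F(w)\|_2
\end{equation}
for all these games and all $w\in\ell^2(\mathbb Z)$. Otherwise there are $F_i$ and $w^i$ with $\|w^i\|_2=1$ and residuals tending to zero. In the direct sum of copies of $F_i$, consider the shifts $\bw^i_t=(w^i_{t+s})_{s\in\mathbb Z}$. The ultralimit $[\bw_t^i]$ is a stationary trajectory of unit vectors in a $\mu$-strong Hilbert game with equilibrium $0$. It is not constant, since $G(1)\ne0$ makes every constant trajectory an equilibrium. So it is a wave, contrary to Proposition~\ref{prop:close}.

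Let $F_s(w)=(1-s)\mu w+sF(w)$ for $s\in[0,1]$. Call $s$ \emph{good} if, for every $e\in\ell^2$ supported on $t\ge-k$, the solution of $Sw+GF_s(w)=e$ that vanishes for $t<0$ is in $\ell^2$. The value $0$ is good. If $s$ is good, then applying \eqref{eq:gain} with a truncated input bounds the norm of $w$ up to time $T+k$ by $\Gamma$ times the norm of $e$ up to time $T$. A solution for $s'$ is a solution for $s$ with input $e+G(z)(F_s-F_{s'})(w)$. Its norm $N_T$ up to time $T+k$ therefore satisfies
\[
N_T\le\Gamma\|e\|_2+C\Gamma|s-s'|N_T.
\]
So every $s'$ within $1/(2C\Gamma)$ of $s$ is good, and hence $1$ is good. A trajectory extended by zero to $t<0$ has an input that is supported on $-k\le t<0$ and bounded in terms of the initial state. Now apply \eqref{eq:gain}.
\end{proof}

The tail sums $E_s=\sum_{t\ge s}\|w_t-w^*\|^2$ thus obey $E_s\le C(E_s-E_{s+k})$, and decay geometrically. In the other direction, a cycle can be made attracting at an arbitrarily small cost in $L$ (Lemma~\ref{lem:attract}). We have obtained our first characterization.

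\begin{theorem}\label{thm:strong}
Consider a regular HGDA method. If $\eta L<\tc$, it converges linearly from every initial state in every $L$-smooth $\mu$-strong game, with constants depending only on $S,G,\eta\mu,\eta L$. If $\eta L>\tc$, there is an $L$-smooth strong game in which a cycle attracts an open set of initial states.
\end{theorem}

\paragraph{General Games}
Without strong convexity, the iterates may travel along a nearly flat direction while a much smaller oscillation rides on top. The Lipschitz condition between iterates says nothing about such an oscillation. The next proof shows that, in the limit, the drift can be removed without changing any gradient, so that the oscillation is itself a wave.

Let $B_s=\sum_{i=0}^{k-1}(\|g_{s+i}\|+\|d_{s+i}\|)$. From $R(z)d=-G(z)g$ and $\|\Delta g_t\|\le L\|d_t\|$ we get $\|g_t\|+\|d_t\|\le C_tB_0$ for each fixed $t$. Also $R(z)(d+ag)=(aR-G)(z)g$, where $z-1$ divides $aR-G$. Since $R$ is stable,
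\begin{equation}\label{eq:slave}
\|d+ag\|_2\le C(\|\Delta g\|_2+B_0),
\end{equation}
with norms taken over $t\ge0$.

\begin{proposition}\label{prop:key}
Let $\omega>0$ and $L<\tau^*$. Every trajectory in every $L$-smooth game satisfies $\|\Delta g\|_2\le CB_0$, where $C$ depends only on $S,G,L$.
\end{proposition}

\begin{proof}
It suffices to treat strong games. Indeed, as $\mu\to0$, trajectories of $(1-\mu/L)F+\mu I$ converge to those of $F$ on every finite horizon. So assume that the equilibrium is $0$ and, by Proposition~\ref{prop:strong}, that $w\in\ell^2$. If the claim fails, rescaling gives a sequence of such games and trajectories with $\|\Delta g\|_2=1$ and $B_0\to0$. We suppress the index $i$ of this sequence. Terms $o(1)$ tend to zero with $i$ when all time indices are fixed.

\emph{Step 1: bounds that are uniform in the lag.} Let $\hat g=\sum_{t\ge0}g_tz^{-t}$, and define $\hat d$ likewise. The Z-transform of $Rd=-Gg$ gives $\hat d=-K\hat g+O(B_0)$ on the circle. Since $\re(\overline{(z-1)}K)=h|z-1|^2$, Parseval's identity and \eqref{eq:h} yield, for each fixed $j\ge1$,
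\[
0\le\sum_{t\ge0}\ip{\Delta_jg_t}{\Delta_jw_t}=-\int h\,|z^j-1|^2\|\hat g\|^2+o(1)\le-\frac\omega2\sum_{t\ge0}\|\Delta_jg_t\|^2+4C_h+o(1).
\]
The integral is with respect to normalized arc length.

Put $w_t=w_0$ for $t<0$. Let $\bF$ be the direct sum of copies of $F$, and for $t\in\mathbb Z$ let $\bw_t=(w_{t+s})_{s\ge0}$ and $\bg_t=\bF(\bw_t)$. These satisfy \eqref{eq:hgda} up to $o(1)$. Adding or removing finitely many early terms changes the sums above by $o(1)$. Hence $\lim_i\|\bg_t-\bg_s\|$ depends only on $|t-s|$, and for all $s,t$,
\begin{equation}\label{eq:bounded}
\lim_i\|\bg_t-\bg_s\|\le C,\qquad0\le\lim_i\ip{\bg_t-\bg_s}{\bw_t-\bw_s}\le C.
\end{equation}

\emph{Step 2: removing the drift.} The sequence $[\bg_t-\bg_0]$ is a bounded orbit of an affine isometry of its closed affine hull. The isometry fixes the circumcenter of the orbit. By the mean ergodic theorem, the Ces\`aro means of the orbit converge to a fixed point $[\mathbf c]$. Define
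\[
\bar\bg=\bg_0+\mathbf c,\qquad\mathbf v=-a\bar\bg,\qquad\gamma_t=[\bg_t-\bar\bg],\qquad\xi_t=[\bw_t-\bw_0-t\mathbf v].
\]
The drift $\mathbf v$ may be unbounded in $i$. However, \eqref{eq:slave} shows that $\xi_t$ is well defined and has bounded steps. The sequence $\gamma$ is stationary, its Ces\`aro means tend to zero, and $\|\gamma_1-\gamma_0\|=1$. As $aR(1)=G(1)$, we have $R(z)\Delta\xi=-G(z)\gamma$, that is, $\Delta\xi=-K(z)\gamma$. So $\Delta\xi$ is stationary and nonzero, and $\|\xi_t\|=o(|t|)$.

\emph{Step 3: rigidity.} Let $\varphi(\mathbf p)=\ip{\bF(\mathbf p)-\bg_0}{\mathbf v}$. We have
\[
t\varphi(\bw_t)=\ip{\bg_t-\bg_0}{\bw_t-\bw_0}-\ip{\bg_t-\bg_0}{\bw_t-\bw_0-t\mathbf v}.
\]
By \eqref{eq:bounded}, $\lim_i\varphi(\bw_t)$ is finite and tends to zero as $|t|\to\infty$. Now let $\mathbf p=\bw_r+\mathbf n$, with $r$ fixed and $\mathbf n$ bounded in $i$. Monotonicity between $\bw_t$ and $\mathbf p$ gives, for $t\ne r$,
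\begin{equation}\label{eq:rigid}
0\le(t-r)\lim_i\bigl(\varphi(\bw_t)-\varphi(\mathbf p)\bigr)+\ip{[\bg_t-\bF(\mathbf p)]}{\xi_t-\xi_r-[\mathbf n]}.
\end{equation}
The first vector in the inner product has norm at most $C+L\|[\mathbf n]\|$, so the inner product is $o(|t|)$. Dividing by $|t-r|$ and letting $t\to\pm\infty$ shows that $\lim_i\varphi(\mathbf p)=0$. This holds for all $r$ and $\mathbf n$, and in particular for $\mathbf p=\bw_r$.

Consider the $L$-smooth Hilbert game $F_\infty([\mathbf n])=[\bF(\bw_0+\mathbf n)-\bar\bg]$. With $r=0$, inequality \eqref{eq:rigid} becomes $\ip{\gamma_t-F_\infty(p)}{\xi_t-p}\ge0$ for every point $p$ and every $t\neq0$. Letting $p$ approach $\xi_t$ along rays gives $F_\infty(\xi_t)=\gamma_t$, which also holds for $t=0$. Thus $\xi$ is a wave, contrary to Proposition~\ref{prop:close}.
\end{proof}

Proposition~\ref{prop:key} makes the method an inexact, relaxed proximal point method with square-summable errors. This leads to our main result.

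\begin{theorem}\label{thm:main}
Consider a regular HGDA method with optimism $\omega>0$. Then $\tau^*>0$, and the following hold.
\begin{enumerate}
\item Let $\eta L<\tau^*$. In every $L$-smooth game with an equilibrium $w^*$, every trajectory converges to an equilibrium. With $D=\max_{t<k}\|w_t-w^*\|$, for all $T\ge1$,
\[
\|F(w_T)\|\le\frac{CD}{\eta\sqrt T}.
\]
If the game is $\mu$-strong, then also $\|w_T-w^*\|\le Ce^{-c\eta\mu T}D$. The constants $C$ and $c$ depend only on $S$, $G$ and $\eta L$.
\item Let $\eta L>\tau^*$. Then the method fails to converge in an $L$-smooth bilinear game, or it has an attracting cycle in an $L$-smooth strong game.
\end{enumerate}
\end{theorem}

\begin{proof}
Positivity was shown in \eqref{eq:root} and \eqref{eq:two}. The second part follows from the definition of $\tb$ and Theorem~\ref{thm:strong}. For the first part, take $w^*=0$. Let $\tilde G=(G-G(1))/(z-1)$ and $\tilde R=(R-R(1))/(z-1)$, and define
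\[
\bar w=\frac{R(z)w+\tilde G(z)g}{R(1)},\qquad e=w-\bar w+bg.
\]
By \eqref{eq:hgda}, $\bar w_{t+1}=\bar w_t-ag_t$. Moreover,
\[
R(1)e=-\tilde R(z)(d+ag)+\bigl(a\tilde R(z)-\tilde G(z)+bR(1)\bigr)g.
\]
The last polynomial vanishes at $1$, because $G'(1)=aR'(1)+bR(1)$. Proposition~\ref{prop:key} and \eqref{eq:slave}, applied from time $s$, therefore give
\begin{equation}\label{eq:err}
\sum_{t\ge s}\|e_t\|^2\le CB_s^2.
\end{equation}
Expanding the square and substituting $\bar w_t=w_t+bg_t-e_t$, we find
\begin{align}
\|\bar w_{t+1}\|^2&=\|\bar w_t\|^2-2a\ip{g_t}{w_t}-2a\omega\|g_t\|^2+2a\ip{g_t}{e_t}\notag\\
&\le\|\bar w_t\|^2-2a\ip{g_t}{w_t}-a\omega\|g_t\|^2+\frac a\omega\|e_t\|^2.\label{eq:fejer}
\end{align}
Since $\|\bar w_0\|+B_0\le CD$, summation gives $\|g\|_2\le CD$ and $\sup_t\|w_t\|\le CD$. By \eqref{eq:slave}, also $\sum_sB_s^2\le CD^2$.

The computation \eqref{eq:fejer} applies equally to the differences $\Delta\bar w=-ag$, $\Delta w$, $\Delta g$ and $\Delta e$. As $\ip{\Delta g_t}{\Delta w_t}\ge0$, it yields
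\[
a^2\|g_{t+1}\|^2\le a^2\|g_t\|^2+\frac a\omega\|\Delta e_t\|^2.
\]
By \eqref{eq:err}, $\|g_T\|^2\le CB_s^2$ for every $s\le T$. Summing over $s$ proves $T\|g_T\|^2\le CD^2$.

By \eqref{eq:err} and \eqref{eq:fejer}, the distance from $\bar w_t$ to any given equilibrium converges. Since $w_t-\bar w_t\to0$ and $g_t\to0$, every cluster point of $\bar w_t$ is an equilibrium. Hence $w_t$ converges.

Finally, in a $\mu$-strong game \eqref{eq:fejer} gives $\sum_t\|w_t\|^2\le CD^2/\mu$. So within $O(1/\mu)$ steps there are $k$ consecutive iterates that are smaller than any prescribed constant fraction of $D$. Applying the uniform bound from that time shows that all later iterates have norm at most $D/2$. Repeating this argument proves the linear rate.
\end{proof}

\section{Concluding Remarks}

For a regular historical method with positive optimism, last-iterate analysis in smooth games reduces to the bilinear test and the exclusion of cycles. Any argument that rules out cycles, however qualitative, gives the rates of Theorem~\ref{thm:main} at all smaller learning rates that pass the bilinear test.

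Several questions remain. We have not treated the boundary case $\eta L=\tc$, or gradient polynomials with roots on the unit circle. Our constants come from compactness, and we give no bound on the period or the dimension of the cycles. Such bounds would be a step towards computing $\tc$ for long memory. We also do not know whether $\tc$ is always the same for convex-concave and for monotone games.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{From Approximate to Exact Cycles}

We only need to interpolate a small correction to a given game, and for this cocoercive data suffice.

\begin{lemma}\label{lem:krauss}
Let $\sigma>0$, and let finitely many pairs $(p_t,c_t)$ in a Hilbert space $\mathcal H$ satisfy $\|c_s-c_t\|^2\le\sigma\ip{c_s-c_t}{p_s-p_t}$. There is a $\sigma$-smooth Hilbert game on $\mathcal H\times\mathcal H$ whose field at $(p_t,p_t)$ is $(c_t,c_t)$.
\end{lemma}

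\begin{proof}
Let $\zeta_t=p_t-c_t/\sigma$ and $A_{st}=\frac12\ip{c_s+c_t}{\zeta_s-\zeta_t}$. The matrix $A$ is antisymmetric, and the hypothesis says that $A_{st}\ge\ip{c_t}{\zeta_s-\zeta_t}$. For a probability vector $\alpha$ write $\zeta_\alpha=\sum_t\alpha_t\zeta_t$, and define
\[
\psi(x,y)=\min_\alpha\max_\beta\Bigl\{\alpha^TA\beta+\frac\sigma2\|x-\zeta_\alpha\|^2-\frac\sigma2\|y-\zeta_\beta\|^2\Bigr\}.
\]
The inner problem is convex-concave on compact sets, so it has a saddle point $(\alpha,\beta)$. Put $\Phi(x,y)=\sigma(x-\zeta_\alpha,y-\zeta_\beta)$. Add the first-order conditions at two points $w$ and $w'$. The terms containing $A$ cancel, which leaves
\[
\|\Phi(w)-\Phi(w')\|^2\le\sigma\ip{\Phi(w)-\Phi(w')}{w-w'}.
\]
So $\Phi$ is well defined, monotone and $\sigma$-Lipschitz. Bounding $\psi(w')-\psi(w)$ above with the pair $(\alpha,\beta')$, and below with $(\alpha',\beta)$, shows that $\psi$ is differentiable with field $\Phi$. At $x=y=p_t$, the point masses at $t$ satisfy the first-order conditions, which are exactly the inequalities $A_{st}\ge\ip{c_t}{\zeta_s-\zeta_t}$.
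\end{proof}

In the next lemma, $\tilde w$ is a random $P$-periodic sequence with finitely many equally likely outcomes. The symbol $\E$ averages over the outcomes and over one period.

\begin{lemma}\label{lem:absorb}
Let $F$ be an $L$-smooth Hilbert game, $P\ge2$ and $0<\epsilon<1/\|h\|_\infty$. Put
\[
\tilde g=F(\tilde w),\qquad q=\lambda(z)\tilde w,\qquad v=h(z)q,\qquad s_j=\E\|\Delta_jv\|^2.
\]
Suppose that for all $0<j<P$,
\begin{equation}\label{eq:absorb}
s_j>0,\qquad4\,\E\|\tilde g-q\|^2\le\epsilon^2s_j,\qquad2\,\E\ip{\Delta_j(\tilde g-q)}{\Delta_j\tilde w}\le\epsilon s_j.
\end{equation}
Then $\tc\le(L+10\epsilon)/(1-\epsilon\|h\|_\infty)$.
\end{lemma}

\begin{proof}
Let $\bF$ be the direct sum of copies of $F$, indexed by the outcomes and by $s\in\mathbb Z/P\mathbb Z$, with the averaged inner product. Let $\bw_t$ have components $\tilde w_{t+s}$. In the same way define $\mathbf q_t$ from $q$, and $\mathbf c_t$ from $q-\tilde g-\epsilon v$. By \eqref{eq:re}, $\re(h\lambda)=-|h\lambda|^2$, so $\E\ip{\Delta_jv}{\Delta_j\tilde w}=-s_j$. Hence \eqref{eq:absorb} gives, for all $t$ and $0<j<P$,
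\[
\ip{\Delta_j\mathbf c_t}{\Delta_j\bw_t}\ge\epsilon s_j/2>0,\qquad\|\Delta_j\mathbf c_t\|^2\le4\epsilon^2s_j.
\]
For sufficiently small $\mu\in(0,\epsilon]$, the pairs $(\bw_t,\mathbf c_t-\mu\bw_t)$ therefore satisfy Lemma~\ref{lem:krauss} with $\sigma=9\epsilon$. Let $\Phi$ be the resulting field.

To put both games on the same space, we double $\bF$. If $\mathbf f$ is its objective, we use $\mathbf f(x,y)-\mathbf f(x',y')$, where the minimizer controls $(x,y')$ and the maximizer controls $(x',y)$. This game is $L$-smooth, and its field at $(\mathbf p,\mathbf p)$ is $(\bF(\mathbf p),\bF(\mathbf p))$. We keep the same names for the doubled field and vectors.

Let $T$ be the filter $(1-\epsilon h)^{1/2}$, acting on the cyclic index $s$. It is real, symmetric and positive definite, and it acts on the two players separately. The game $F_1=\bF+\Phi+\mu I$ is strong and $(L+10\epsilon)$-smooth, and $F_1(\bw_t)=T^2\mathbf q_t$. Thus the strong game $F_2=T^{-1}F_1(T^{-1}\cdot)$ maps $T\bw_t$ to $T\mathbf q_t$, and its smoothness constant is at most the claimed bound. Since $S+\lambda G=0$, the nonconstant sequence $T\bw_t$ is a cycle of $F_2$. Restricting each player to the span of that player's components of all $T\bw_t$ and $T\mathbf q_t$ gives a finite-dimensional game with the same cycle.
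\end{proof}

\subsection{Returning along a Wave}

Fix a wave, translated so that $w_0=0$. Write $d_t=U^td_0$. From $Rd=-Gg$ we get $g_t=-K(U)^{-1}d_t$, and hence $\lambda(U)(w_t-w_s)=g_t-g_s$. Let $u_t=h(U)g_t$. The sequences $d$, $g$ and $u$ are stationary, and so bounded. By \eqref{eq:re},
\begin{equation}\label{eq:gap}
\ip{g_t-g_s}{w_t-w_s}=-\ip{u_t-u_s}{g_t-g_s}\le C.
\end{equation}
From here on, constants may depend on the wave. We need a path from $w_n$ back to $w_0$ along which inner products of the type \eqref{eq:gap} remain under control.

\begin{lemma}\label{lem:return}
Let $\mathcal C$ be the convex hull of $w_0,\dots,w_n$, and let the integer $N\ge2$ be at least its diameter. There are a function $\cost:\mathcal C\to[0,\infty)$ and points $r_0=w_n,r_1,\dots,r_N=w_0$ of $\mathcal C$ with the following properties, where $C$ is independent of $n$ and $N$.
\begin{enumerate}
\item $\|F(p)\|\le C$ for $p\in\mathcal C$, and $\cost(w_t)\le C$ for $0\le t\le n$.
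\item $\ip{F(p)-F(p')}{p-p'}\le\cost(p)+\cost(p')$ for $p,p'\in\mathcal C$.
\item $\sum_i\|r_{i+1}-r_i\|^2+\sum_i\cost(r_i)\le CN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\sum_t\pi_tw_t$ be a convex combination, and let $e$ be a unit vector. Monotonicity gives
\[
0\le\sum_t\pi_t\ip{g_t-F(p+e)}{w_t-p-e}=\sum_t\pi_t\ip{g_t}{w_t-p}-\sum_t\pi_t\ip{g_t}{e}+\ip{F(p+e)}{e}.
\]
The first sum on the right equals $\frac12\sum_{s,t}\pi_s\pi_t\ip{g_t-g_s}{w_t-w_s}$, which is bounded by \eqref{eq:gap}. So $-\ip{F(p)}{e}\le C$ for every $e$, and $F$ is bounded on $\mathcal C$.

Next we remove the rotational part of the field. Let $A=\frac12(\lambda(U)-\lambda(U)^*)$, extended by zero to the orthogonal complement of the steps, and let $b_t=-\lambda(U)^*u_t$. By \eqref{eq:re}, $\lambda(U)-A=-\lambda(U)^*h(U)\lambda(U)$. Hence the monotone operator
\[
F_0(p)=F(p)-Ap-g_0+b_0
\]
satisfies $F_0(w_t)=b_t$. Since $\ip{b_t}{w_s-w_{s'}}=-\ip{u_t}{g_s-g_{s'}}$, we have
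\begin{equation}\label{eq:polar}
|\ip{b_t}{p-p'}|\le C\qquad\text{for all }p,p'\in\mathcal C.
\end{equation}
Define $\cost(p)=\max_{p'\in\mathcal C}\ip{F_0(p)}{p-p'}$. Then $\cost(w_t)\le C$ by \eqref{eq:polar}, and the second property holds because $A$ is antisymmetric.

For $\rho\ge0$ and $p\in\mathcal C$, let $r=J_\rho(p)$ be the unique point of $\mathcal C$ with
\begin{equation}\label{eq:vi}
\ip{\rho^2F_0(r)+r-p}{p'-r}\ge0\qquad\text{for all }p'\in\mathcal C.
\end{equation}
This resolvent is nonexpansive in $p$, and $J_0(p)=p$. Taking $p'=p=\sum_t\pi_tw_t$, and using monotonicity and \eqref{eq:polar}, gives
\[
\|r-p\|^2\le\rho^2\sum_t\pi_t\ip{F_0(r)}{w_t-r}\le\rho^2\sum_t\pi_t\ip{b_t}{w_t-r}\le C\rho^2.
\]
For $\rho>0$, it follows from \eqref{eq:vi} that $\cost(r)\le N\|r-p\|/\rho^2\le CN/\rho$. For $0\le\rho'\le\rho$, \eqref{eq:vi} also shows that $r=J_{\rho'}(\theta p+(1-\theta)r)$ with $\theta=(\rho'/\rho)^2$. Therefore
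\[
\|J_\rho(p)-J_{\rho'}(p)\|\le(1-\theta)\|r-p\|\le C(\rho-\rho').
\]
Now set
\[
\rho_i=N^{1/3}\min\{i,N-i\}^{2/3},\qquad r_i=J_{\rho_i}\bigl((1-i/N)w_n+(i/N)w_0\bigr).
\]
Then $\|r_{i+1}-r_i\|\le1+C|\rho_{i+1}-\rho_i|$. Both $\sum_i(\rho_{i+1}-\rho_i)^2$ and $\sum_{0<i<N}N/\rho_i$ are at most $CN^{2/3}\sum_{i=1}^Ni^{-2/3}\le CN$. This proves the third property.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:close}}

\begin{proof}
It suffices to verify \eqref{eq:absorb} for every small $\epsilon$. Let $\delta_j=\|u_j-u_0\|$.

\emph{Step 1: periodic waves.} We claim that if $\delta_j=0$ for some $j\ge1$, then $w_j=w_0$. In a strong game this follows from \eqref{eq:gap}. Suppose instead that $L<\tb$. Since $\|w_t\|=o(|t|)$, the spectral measure of $d_0$ for $U$ has no atom at $1$, and neither does that of $w_j-w_0$. As $h(U)\lambda(U)(w_j-w_0)=0$, the latter measure is carried by the points $z\ne1$ with $h(z)=0$. At such a point $\lambda(z)$ is imaginary and nonzero, and $z$ is a root of $S+\lambda(z)G$. Conjugating if necessary, we get $|\lambda(z)|\ge\tb>L$. The inequality $\|\lambda(U)(w_j-w_0)\|\le L\|w_j-w_0\|$ now forces $w_j=w_0$.

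In particular $\delta_1>0$. If some $\delta_j$ vanishes, let $P$ be the first such index. By stationarity of the steps, the wave has period $P$. Then \eqref{eq:absorb} holds for $\tilde w=w$, because $\tilde g=q$ and $s_j=\delta_j^2$. So we may assume that $\delta_j>0$ for all $j\ge1$.

\emph{Step 2: a randomized loop.} Fix an integer $m$. For large $n$, choose $N=o(n)$ as in Lemma~\ref{lem:return} so that $m$ divides $P=n+N$. Let $\ell$ be the $P$-periodic sequence with $\ell_t=w_t$ for $0\le t\le n$ and $\ell_{n+i}=r_i$ for $0\le i\le N$. The numbers $\delta_j$ need not be bounded away from zero, so we also perturb the clock. Split $[0,P)$ into blocks of length $m$. Draw an independent fair bit for each block, and let $\iota_t$ be the bit of the block containing $t$. For $0\le t<P$ put
\[
\tilde w_t=\ell_{t+\iota_t},\qquad(d'_t,g'_t,u'_t)=(d_{t+\iota_t},g_{t+\iota_t},u_{t+\iota_t}),
\]
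and extend these sequences periodically. Let $\tilde g$, $q$, $v$ and $s_j$ be as in Lemma~\ref{lem:absorb}.

Call a sequence $e$ \emph{small} if $\E(\|e\|+\|e\|^2)\le C/m$ for all large $n$, with $C$ independent of $m$. Convolution with a fixed summable kernel preserves smallness.

The sequence $\Delta\tilde w-d'$ is small. Indeed, it vanishes when $t$ and $t+1$ lie in one block and are both below $n$. At the other times we use $\|\Delta\tilde w_t\|\le\|\Delta\ell_t\|+\|\Delta\ell_{t+1}\|$ and Lemma~\ref{lem:return}, which give a total contribution $O(1/m+N/P)$.

Next let $\phi$ be one of the filters $-1/K$ and $-h/K$, with coefficients $\phi_i$. The sequence
\[
(\phi(z)d')_t-(\phi(z)d)_{t+\iota_t}=\sum_i\phi_i\bigl(d'_{t+i}-d_{t+\iota_t+i}\bigr),\qquad0\le t<P,
\]
is bounded. Its $i$-th term vanishes unless $t+i$ leaves the block of $t$, which happens for a fraction at most $|i|/m$ of the times. As $\sum_i|i\phi_i|<\infty$, this sequence is small. Since $q=-K(z)^{-1}\Delta\tilde w$, we conclude that $q-g'$ and $v-u'$ are small. Finally, $\tilde g-g'$ is bounded by Lemma~\ref{lem:return} and vanishes for $0\le t<n$, so it is small too. In particular, for large $n$,
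\begin{equation}\label{eq:e1}
\E\|\tilde g-q\|^2\le C/m.
\end{equation}

\emph{Step 3: the inner products.} By \eqref{eq:re}, $\E\ip{\Delta_jq}{\Delta_j\tilde w}=-\E\ip{\Delta_jv}{\Delta_jq}$. Since $u'$ and $g'$ are bounded, Step 2 shows that this is within $C/m$ of $-\E\ip{\Delta_ju'}{\Delta_jg'}$, uniformly in $j$.

If both $t$ and $t+j$ lie in $[0,n)$ modulo $P$, then \eqref{eq:gap} gives
\[
\ip{\Delta_j\tilde g_t}{\Delta_j\tilde w_t}=-\ip{\Delta_ju'_t}{\Delta_jg'_t}.
\]
There are at most $2N$ other times in a period. At each of them, the right side is bounded, and the left side is at most $\cost(\tilde w_t)+\cost(\tilde w_{t+j})$. The sequence $\tilde w$ uses each index of the return path at most twice per period. By Lemma~\ref{lem:return}, these times therefore contribute $O(N/P)$ to the average. So for large $n$ and all $j$,
\begin{equation}\label{eq:e2}
\E\ip{\Delta_j(\tilde g-q)}{\Delta_j\tilde w}\le C/m.
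\end{equation}

\emph{Step 4: separation.} Since $s_j=s_{P-j}$, assume that $1\le j\le P/2$, with $P\ge2m$. If $t$ and $t+j$ share a block, then $\|\Delta_ju'_t\|=\delta_j$. Otherwise $u'_t$ and $u'_{t+j}$ are independent, and each has variance $\delta_1^2/4$. The second case occurs for a fraction $\min\{j,m\}/m$ of the times. Since $s_j\ge\frac12\E\|\Delta_ju'\|^2-C/m$, we obtain
\[
m\,s_j\ge\tfrac12\max\{m-j,0\}\,\delta_j^2+\tfrac14\min\{j,m\}\,\delta_1^2-C.
\]
The infimum of the right side over $j\ge1$ tends to infinity with $m$: the first term handles any finite set of lags, and the second handles the rest. Choose $m$ large, and then $n$ large. By \eqref{eq:e1} and \eqref{eq:e2}, all the conditions in \eqref{eq:absorb} hold.
\end{proof}

\subsection{Attracting Cycles}

\begin{lemma}\label{lem:attract}
If $L>\tc$, some $L$-smooth strong game has a cycle that attracts an open set of initial states.
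\end{lemma}

\begin{proof}
Take a cycle in an $L'$-smooth $\mu$-strong game $f$ with $L'<L$, and decrease $\mu$ so that $S+\mu G$ is stable. For a point $p$ of the cycle, let $f_p$ be the quadratic with $f_p(p)=f(p)$ and field $F(p)+\mu(w-p)$. Choose $r$ so that the balls of radius $r$ around the distinct points of the cycle are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. In the ball around $p$, replace $f$ by
\[
f_p+\chi\bigl(\delta\log(\|w-p\|/r)\bigr)(f-f_p).
\]
For monotone operators, apply the same formula to the fields.

We have $|f-f_p|\le L'\|w-p\|^2$ and $\|\nabla(f-f_p)\|\le2L'\|w-p\|$. So, almost everywhere, the new Jacobian is within $O(\delta)$ of a convex combination of the old Jacobian and $\mu I$. For small $\delta>0$ the new game is thus strong and $L$-smooth, and it has the same cycle. Small deviations from the cycle now obey the linear recursion with the stable characteristic polynomial $S+\mu G$, and tend to zero.
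\end{proof}

\end{document}
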